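\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\prox}{prox}

\title{The Optimal Complexity of the Factorized Subproblem in Augmented Lagrangian Methods for Low-rank Semidefinite Programming}
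\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decomposition augmented Lagrangian method of Wang, Deng, Liu and Wen repeatedly minimizes $\Phi(R^TR)$ over a manifold of $p\times n$ matrices, where $\Phi$ is convex and has a Lipschitz gradient. Their main complexity theorem gives an $\epsilon$-stationary point in $O(\epsilon^{-2})$ semismooth Newton iterations. We show that $O(\epsilon^{-1/2}+p^{-3/2}\epsilon^{-2})$ evaluations of $\Phi$ and its gradient suffice from any initial point. The output is also within $O(\epsilon+1/p)$ of the optimal value of the convex subproblem. No strong convexity, strict complementarity, genericity or continuity of the Hessian is assumed. On the sphere we prove a matching lower bound for every $p$ and all small $\epsilon$. It holds for all randomized methods whose output is no worse than the initial point, including those that use generalized Hessians.
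\end{abstract}

\section{Introduction}

Write $\Sn$ for the real symmetric matrices of order $n$, and fix linear maps $\cA:\Sn\to\R^m$ and $\cB(X)=[\tr(B_iX)]_{i=1}^{m_0}$ with $B_i\in\Sn$. We are concerned with the composite semidefinite program (SDP)
\begin{equation}\label{sdp}
\min_{X\in\cD}\ f(X)+h(X)\quad\text{s.t.}\quad \cA(X)=b,
\qquad \cD=\{X\succeq0\mid \cB(X)=b_0\}.
\end{equation}
Here $f$ is convex with an $L_f$-Lipschitz gradient, and $h$ is closed, proper and convex. The augmented Lagrangian method (ALM) of Wang, Deng, Liu and Wen \cite{wdlw} keeps the constraint $X\in\cD$ and penalizes the rest. For multipliers $y,Z$ and a penalty $\sigma>0$, it forms
\begin{equation}\label{phi}
\Phi(X)=f(X)+\frac\sigma2\|\cA(X)-b-y/\sigma\|_2^2
+\min_{W\in\Sn}\Big\{h(W)+\frac\sigma2\|X-W-Z/\sigma\|_F^2\Big\}.
\end{equation}
The Burer--Monteiro factorization \cite{bm} then leads to the nonconvex subproblem
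\begin{equation}\label{sub}
\min_{R\in\cM}\ \Psi(R):=\Phi(R^TR),\qquad \cM=\{R\in\R^{p\times n}\mid R^TR\in\cD\}.
\end{equation}

The main complexity result of that paper \cite[Theorem 3.7]{wdlw} concerns \eqref{sub}. It states that a regularized semismooth Newton method finds an \emph{$\epsilon$-stationary} point, that is, a point with $\|\grad\Psi(R)\|_F\le\epsilon$, in $O(\epsilon^{-2})$ iterations. This bound does not improve with $p$, and it does not compare $\Psi(R)$ with $\Phi_{\min}:=\min_{\cD}\Phi$. Such a comparison is a hypothesis of the global convergence theorem in \cite{wdlw}. The purpose of the present paper is to determine how the complexity of \eqref{sub} depends on $p$ and $\epsilon$ together.

\subsection{Literature review}

Riemannian gradient descent also attains the rate $O(\epsilon^{-2})$ \cite{bac}. Cubic regularization attains $O(\epsilon^{-3/2})$ \cite{abbc}, but it needs a Lipschitz Hessian, which \eqref{phi} lacks when $h$ is an $\ell_1$ norm or an indicator. For general functions with a Lipschitz gradient, $\epsilon^{-2}$ cannot be improved \cite{cdhs-lower}. For a function on a Euclidean space that is $\ell$-smooth and $\nu$-weakly convex, with initial gap $\Delta_0$, acceleration reduces the leading term to $\sqrt{\ell\nu}\,\Delta_0\epsilon^{-2}$ up to logarithms \cite{cdhs-upper}. In \eqref{sub}, however, $\nu$ can be comparable to $\ell$. Bounds for general nonsmooth composite problems on manifolds are given in \cite{dhww,sdh}. They do not use the factorized structure.

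A second line of work adds rows to $R$ in order to leave nonoptimal points \cite{jbas}. For trace-bounded SDPs, the subproblem solver of Monteiro, Sujanani and Cifuentes \cite[Theorem 2.5]{hallar} reaches a gap $\bar\epsilon$ and stationarity $\epsilon$ with $O(\bar\epsilon^{-1}+\epsilon^{-2})$ calls to an accelerated subroutine. Aguirre et al.\ \cite{hallarplus} extend the method to unbounded domains. When $\cD$ is given by $\tr X=1$, the conditional gradient sliding method of Lan and Zhou \cite{lz} reaches a gap $O(1/p)$ at rank $p$ with $O(\sqrt p)$ gradients. Following it by gradient descent gives an $\epsilon$-stationary point with $O(\sqrt p+p^{-1}\epsilon^{-2})$ gradients. This is the best rank-dependent bound that we can assemble from earlier results.

For linear objectives, second-order critical points have a gap $O(1/p)$ on the max-cut and orthogonal-cut manifolds \cite{mmmo}. Liu, Ma and Zhang \cite{lmz} prove this for a wider class of constraints. A larger $p$ also removes spurious local minima under strong convexity \cite{zhang}, and it speeds up convergence in a structured factorization problem \cite{wzlh}. Ding, Lu and Yang \cite{dly} obtain local linear convergence on ALM subproblems under regularity conditions that include strict complementarity. They also show that a subproblem can have a unique solution of high rank when the multiplier is far from optimal. We therefore assume nothing about the rank of a minimizer of $\Phi$.

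\subsection{Our contribution}

An \emph{oracle call} is one evaluation of $\Phi$ and $\nabla\Phi$. Each Newton iteration in \cite{wdlw} evaluates $\Phi$ at one new point and solves a linear system. We give a method that returns an $\epsilon$-stationary point of \eqref{sub} after
\begin{equation}\label{rate}
O\big(\epsilon^{-1/2}+p^{-3/2}\epsilon^{-2}\big)
\end{equation}
oracle calls (Theorem \ref{thm:upper}). The output has exactly $p$ rows, is no worse than the initial point, and satisfies $\Psi(R)-\Phi_{\min}=O(\epsilon+1/p)$. Thus the bound of \cite{wdlw} is divided by $\min\{p,1/\epsilon\}^{3/2}$. It becomes $O(\epsilon^{-1})$ at $p=\epsilon^{-2/3}$ and $O(\epsilon^{-1/2})$ at $p=\epsilon^{-1}$. The theorem covers all three families of manifolds considered in \cite{wdlw}, for every $p$ at which they are nonempty. Theorem \ref{thm:lower} shows that \eqref{rate} is optimal on the sphere up to an absolute constant.

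The method rests on one observation. If we write $X=R^TR+Y$ with $Y\succeq0$, then the term that spoils convexity in $R$ has the same form as a change of $Y$. An accelerated method that moves both variables can therefore absorb it. After $K$ steps $Y$ has rank at most $K^2$, and it can be folded back into the $p$ rows of $R$ at a cost proportional to $1/p$. This allows $K$ to be of order $\sqrt p$.

Several tools are borrowed. We use the accelerated scheme of \cite{at} with inexact low-rank steps as in \cite{lz}, a version of the orthographic retraction \cite{am}, and the moving-comparator argument of \cite{zink}. The random folding is related to the random directions in \cite{mmmo}. The last phase of the method is recursive regularization \cite{az,loz}. The lower bound uses zero-chains and random rotations \cite{cdhs-lower}, with convex chains placed between nonconvex nodes as in \cite{ltzj}; see also \cite{lp}.

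\subsection{Notation}

We write $\|\cdot\|_F$ for the Frobenius norm and $\ip{A,B}=\tr(A^TB)$. The symbol $\|\cdot\|_2$ is the spectral norm of a matrix or the Euclidean norm of a vector. The formula defining $\cB$ is also applied to nonsymmetric matrices, and $\cB^*(u)=\sum_iu_iB_i$. For a square matrix $Y$ and a pair $z=(U,Y)$, we use the Euclidean norms
\[
\|Y\|_\diamond^2=\|Y\|_F^2+(\tr Y)^2,\qquad \|z\|^2=\|U\|_F^2+\|Y\|_\diamond^2 .
\]

\subsection{Organization}

Section \ref{sec:method} describes the method. Section \ref{sec:theory} proves the upper bound, the lower bound and a consequence for the ALM. Section \ref{sec:concl} lists what remains open.

\section{An accelerated method with low-rank factorization}\label{sec:method}

\subsection{Formulation of the subproblem}

We use the following part of the standing assumptions of \cite{wdlw}.

\begin{assumption}\label{asm}
\textbf{A:} $\Phi$ is convex and $\nabla\Phi$ is $L$-Lipschitz in the Frobenius norm.
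\textbf{B:} $\cD$ is compact, and $B_1X,\dots,B_{m_0}X$ are linearly independent for each $X\in\cD$.
\end{assumption}

The function \eqref{phi} satisfies part A with $L=L_f+\sigma(\|\cA\|_{\rm op}^2+1)$. By part B, $\|X^{1/2}\cB^*(u)\|_F$ has a positive minimum over $X\in\cD$ and $\|u\|_2=1$. After rescaling first $\cB$ and then $X$, we may and do assume that
\begin{equation}\label{normal}
\|\cB(Y)\|_2\le\|Y\|_\diamond\ \text{ for all }Y,\qquad
\|X^{1/2}\cB^*(u)\|_F\ge\|u\|_2\ \text{ for all }u\text{ and all }X\in\cD .
\end{equation}
In particular,
\begin{equation}\label{normal2}
\|\cB(D^TD')\|_2\le\|D^TD'\|_\diamond\le\sqrt2\|D\|_F\|D'\|_F,\qquad \|\cB^*(u)\|_2\le\sqrt2\|u\|_2 .
\end{equation}

As in \cite{wdlw}, let $S(X)=\nabla\Phi(X)-\cB^*(u)$, where $u$ is determined by $\cB(XS(X))=0$. Then $\grad\Psi(R)=2RS(R^TR)$. Our bounds involve three known constants $\tau,\chi\ge1$ and $\ell>0$ such that, for all $X\in\cD$,
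\begin{equation}\label{const}
\tr X\le\tau,\qquad \Big\|\sum_iB_iXB_i\Big\|_2\le\chi,\qquad \max\{L\tau,\|S(X)\|_2\}\le\ell .
\end{equation}
The number $\ell$ is the usual smoothness scale of $\Psi$. By the Hessian formula in \cite{wdlw}, the generalized Riemannian Hessians have norm at most $6\ell$.

The three examples of \cite{wdlw} satisfy \eqref{normal} without rescaling.
\begin{itemize}
\item For $\tr X=1$, where $\cM$ is a sphere, $B_1=I$ gives $\tau=\chi=1$.
\item For $X_{ii}=1$, the matrices $B_i=e_ie_i^T$ give $\tau=n$ and $\chi=1$.
\item For identity diagonal blocks of sizes $d_j$, orthonormal bases of the symmetric matrices on each block give $\tau=n$ and $\chi=(1+\max_jd_j)/2$.
\end{itemize}
We shall require $p\ge\chi$. In these examples this holds whenever $\cM$ is nonempty.

\subsection{Calculation details}

Define
\[
\hM=\{(R,Y)\in\R^{p\times n}\times\Sn\mid Y\succeq0,\ R^TR+Y\in\cD\},\qquad
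d_C(R,Y)=\|R-C\|_F^2+\tr Y .
\]
The method works with objectives of the form
\begin{equation}\label{P}
P(R,Y)=\Phi(R^TR+Y)+\sum_j\alpha_j\,d_{C_j}(R,Y),\qquad \alpha_j>0,\quad C_j\in\cM,
\end{equation}
where the sum is finite and may be empty. We abbreviate $P(R)=P(R,0)$, $\alpha=\sum_j\alpha_j$ and $H=\sum_j\alpha_jC_j$. A point $C\in\cM$ is called \emph{admissible} for $P$ if $\alpha\le\ell$ and $\|\alpha C-H\|_F\le\ell$. When the sum is empty we write $P=\Psi$, and every point is admissible.

With $X=R^TR+Y$ we have $d_C=\tr X-2\ip{R,C}+\|C\|_F^2$. Hence, in the coordinates $(R,X)$, the set $\hM$ is convex, $d_C$ is affine and $P$ is convex. For $(R,Y)\in\hM$ and any $u\in\R^{m_0}$, put
\begin{equation}\label{GS}
S=\nabla\Phi(X)+\alpha I-\cB^*(u),\qquad G=2(RS-H).
\end{equation}
Then every $(R',Y')\in\hM$ satisfies, with $D=R'-R$ and $X'=R'^TR'+Y'$,
\begin{equation}\label{model}
0\le P(R',Y')-P(R,Y)-\ip{G,D}-\ip{S,\,Y'-Y+D^TD}\le\frac L2\|X'-X\|_F^2 .
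\end{equation}
Indeed, $X'-X=R^TD+D^TR+D^TD+Y'-Y$ and $\cB(X'-X)=0$. So the middle expression equals $\Phi(X')-\Phi(X)-\ip{\nabla\Phi(X),X'-X}$.

We next parametrize $\hM$ near a center $C\in\cM$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $T_C\cM=\{U\mid\cB(C^TU)=0\}$ and $N_C\cM=\{C\cB^*(u)\mid u\in\R^{m_0}\}$. Let
\[
\cU=\{R\mid \|\Pi(R-C)\|_F\le0.1,\ \|\Pi^\perp(R-C)\|_F\le0.1\}.
\]

\begin{proposition}\label{prop:chart}
1) For $R,R'\in\cU$,
\[
\|R-R'\|_F\le\tfrac54\|\Pi(R-R')\|_F+\tfrac58\|\cB(R^TR-R'^TR')\|_2 .
\]
2) Let $z=(U,Y)$ with $U\in T_C\cM$, $Y\succeq0$ and $\|U\|_F,\|Y\|_\diamond\le0.1$. Exactly one $R=R(z)\in\cU$ satisfies $\Pi(R-C)=U$ and $(R,Y)\in\hM$.

\noindent 3) For $R\in\cU$ and all $u$, we have $\|\Pi^\perp(R\cB^*(u))\|_F\ge0.8\|u\|_2$.
\end{proposition}

\begin{proof}
For $V=C\cB^*(u)$, \eqref{normal} gives $\|V\|_F^2=u^T\cB(C^TV)\le\|V\|_F\|\cB(C^TV)\|_2$. So the map $V\mapsto\cB(C^TV)$ on $N_C\cM$ has an inverse $J:\R^{m_0}\to N_C\cM$ of norm at most one. For $D=R-C$, expanding $R^TR$ yields
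\begin{equation}\label{fix}
2\,\Pi^\perp D=J\big(\cB(R^TR)-b_0-\cB(D^TD)\big).
\end{equation}
On $\cU$ we have $\|D\|_F\le\sqrt2/10$. With $D'=R'-C$, \eqref{normal2} therefore gives
\[
\|\cB(D^TD-D'^TD')\|_2=\|\cB((D-D')^T(D+D'))\|_2\le0.4\|D-D'\|_F .
\]
Thus $\|\Pi^\perp(R-R')\|_F\le0.2\|R-R'\|_F+\frac12\|\cB(R^TR-R'^TR')\|_2$, which implies 1).

By \eqref{fix}, the conditions in 2) say that $R=C+U+V$, where $V\in N_C\cM$ has norm at most $0.1$ and is a fixed point of
\[
V\mapsto-\tfrac12J\cB\big((U+V)^T(U+V)+Y\big).
\]
This map sends the ball of radius $0.1$ into itself and is $0.2$-Lipschitz there. This proves 2). Part 3) follows from $\|C\cB^*(u)\|_F\ge\|u\|_2$ and $\|D\cB^*(u)\|_F\le0.2\|u\|_2$.
\end{proof}

Write $X(z)=R(z)^TR(z)+Y$ and $\phi(z)=P(R(z),Y)$. We have $R(0)=C$ and $\|R(z)\|_F\le\sqrt\tau$. Part 1) gives
\begin{equation}\label{lip}
\begin{aligned}
\|R(z)-R(z')\|_F&\le2\|z-z'\|,\\
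\|X(z)-X(z')\|_F&\le2\sqrt\tau\|R(z)-R(z')\|_F+\|Y-Y'\|_F\le5\sqrt\tau\|z-z'\| .
\end{aligned}
\end{equation}
By part 3), there is a unique $u$ for which the matrix $G$ in \eqref{GS}, formed at $(R(z),Y)$, lies in $T_C\cM$. We denote the resulting pair by $G[z],S[z]$. It costs one oracle call. At $z=0$,
\begin{equation}\label{G0}
G[0]=\grad P(C)=\grad\Psi(C)+2\,\Pi(\alpha C-H).
\end{equation}

\subsection{An accelerated method on manifold}

A \emph{stage} has a center $C$, a radius $0<r\le1/100$ and an integer length $K\ge1$ with $K^2\le p/\chi$. It runs on the convex set
\[
\cQ=\{(U,Y)\mid U\in T_C\cM,\ \|U\|_F\le r,\ Y\succeq0,\ \tr Y\le30r^2\}.
\]
On $\cQ$ we have $\|Y\|_\diamond\le30\sqrt2r^2\le r$. Hence, for $z,z'\in\cQ$,
\begin{equation}\label{diam}
\|z\|\le1.5r,\qquad\|z-z'\|\le3r,\qquad\|R(z)-C\|_F\le3r .
\end{equation}

The stage ends by folding $Y=E^TE$, with $E\in\R^{p\times n}$, into the rows of $R=R(z)$. It passes from $R$ to $R+OE$, where $O$ is a $p\times p$ signed permutation matrix. The quality of $O$ is measured by
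\begin{equation}\label{omega}
\omega(O)=\frac{\|R^TOE\|_F^2}{\tau}+\|\cB(R^TOE)\|_2^2+\frac{\|\cB(C^TOE\,S[z])\|_2^2}{25\ell^2}.
\end{equation}
Algorithm \ref{alg:stage} gives the details. There $z_t=(U_t,Y_t)$.

\begin{algorithm}[ht]
\caption{One stage, with input $(P,C,K,r)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE If $\|G[0]\|_F>25\ell r$, return $C^+=R(-rG[0]/\|G[0]\|_F,\,0)$.
\STATE Set $z_0=\bar z_0=0$, $\gamma=65\ell/K$ and $k=\min\{K,n\}$.
\FOR{$t=0,\dots,K-1$}
\STATE Set $\hat z_t=\frac{(K+t)\bar z_t+z_t}{K+t+1}$, $G_t=G[\hat z_t]$ and $S_t=S[\hat z_t]$.
\STATE Let $U_{t+1}$ be the projection of $U_t-G_t/\gamma$ onto $\{\|U\|_F\le r\}$.
\STATE Find orthonormal eigenvectors $v_1,\dots,v_k$ for the $k$ largest eigenvalues of $Y_t-S_t/\gamma$. Let $Y_{t+1}$ minimize $\ip{S_t,Y}+\frac\gamma2\|Y-Y_t\|_\diamond^2$ over $Y=\sum_{i\le k}w_iv_iv_i^T$ with $w\ge0$, $\sum_iw_i\le30r^2$.
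\STATE Set $\bar z_{t+1}=\frac{(K+t)\bar z_t+z_{t+1}}{K+t+1}$.
\ENDFOR
\STATE Set $z=\bar z_K=(U,E^TE)$ and $R=R(z)$. Draw uniform signed permutations $O$ until $\omega(O)\le180r^2/K^2$. Replace $O$ by $-O$ if $\ip{G[z],OE}>0$.
\STATE Return $C^+=R(\Pi(R+OE-C),\,0)$.
\end{algorithmic}
\end{algorithm}

The stage is \emph{successful} if $P(C^+)\le P(C)-\ell r^2/K^2$. The procedure $\textsc{Descend}(P,C,K,r)$ repeats the stage and replaces $C$ by $C^+$ after each success. It returns the center of the first unsuccessful stage.

Algorithm \ref{alg:main} is the complete method. Its first loop reduces the optimality gap, and its second loop reduces the gradient. Throughout, $c_1=3\cdot10^4$. We have not tried to optimize the numerical constants.

\begin{algorithm}[ht]
\caption{Accelerated method for \eqref{sub}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: $R_0\in\cM$ and $0<\epsilon\le\ell$. Set $C=R_0$, $P_0=\Psi$ and $\lambda=\max\{\epsilon,\chi\ell/p\}$. Let $K_*$ be the largest power of two with $K_*^2\le\ell/\lambda$.
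\FOR{$K=1,2,4,\dots,K_*$}
\STATE $C\leftarrow\textsc{Descend}(\Psi,C,K,1/100)$.
\ENDFOR
\FOR{$j=0,1,2,\dots$}
\STATE Set $K_j=2^{-j}K_*$, $\alpha_j=2c_1\ell/K_j^2$ and $r_j=2^{-j}\epsilon/(54\alpha_j)$.
\STATE $C\leftarrow\textsc{Descend}(P_j,C,K_j,r_j)$, and set $C_j=C$.
\STATE If $\alpha_j\ge\ell/2$, return $C_j$. Otherwise set $P_{j+1}=P_j+\alpha_jd_{C_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
We count oracle calls and treat the linear algebra as exact. Besides its oracle call, a step computes $R(z)$ and $u$, at most $\sqrt p$ eigenvectors, and the solution of a convex quadratic program in as many variables. In the three examples, the equations for $R(z)$ and $u$ are scalar or split over the blocks. The matrices $Y$ are stored through factors with at most $p$ rows.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

Assumption \ref{asm}, \eqref{normal} and \eqref{const} are in force throughout this section.

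\subsection{Properties of one stage}

In this subsection $C$ is admissible for $P$. We first bound the matrices $S[z]$.

\begin{lemma}\label{lem:S}
We have $\|S[0]\|_2\le4\ell$. If $\|G[0]\|_F\le25\ell r$, then $\|S[z]\|_2\le5\ell$ for all $z\in\cQ$.
\end{lemma}

\begin{proof}
We can write $S[0]=S(C^TC)+\alpha I-\cB^*(u)$ with $C\cB^*(u)=\Pi^\perp(\alpha C-H)$. Then $\|u\|_2\le\ell$, and $\|S[0]\|_2\le(2+\sqrt2)\ell$.

Let $z\in\cQ$, $R=R(z)$ and $\Xi=\nabla\Phi(X(z))-\nabla\Phi(C^TC)$. By \eqref{lip} and \eqref{diam}, $\|\Xi\|_F\le0.075\ell/\sqrt\tau$. Hence the matrix
\[
G'=2\big(R(S[0]+\Xi)-H\big)=G[0]+2(R-C)S[0]+2R\,\Xi
\]
has Frobenius norm at most $(0.25+0.24+0.15)\ell=0.64\ell$. Now $S[z]=S[0]+\Xi-\cB^*(u')$, where $2\Pi^\perp(R\cB^*(u'))=\Pi^\perp G'$. Part 3) of Proposition \ref{prop:chart} gives $\|u'\|_2\le0.4\ell$. Therefore $\|S[z]\|_2\le(4+0.075+0.4\sqrt2)\ell\le5\ell$.
\end{proof}

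In the next three lemmas we assume that the stage does not return in line 1. Define the linear function $g_t(U,Y)=\ip{G_t,U}+\ip{S_t,Y}$. We show that lines 5 and 6 make an approximate projected gradient step on $\cQ$.

\begin{lemma}\label{lem:prox}
For all $z\in\cQ$,
\[
g_t(z_{t+1}-z)\le\frac\gamma2\big(\|z_t-z\|^2-\|z_{t+1}-z\|^2-\|z_{t+1}-z_t\|^2\big)+\frac{\gamma r^2}{K}.
\]
\end{lemma}

\begin{proof}
Let $z=(U,Y)$, $\rho=30r^2$ and $s=\tr(Y_{t+1}-Y_t)$. Put $\Gamma=S_t/\gamma+Y_{t+1}-Y_t+sI$. Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $Y_t-S_t/\gamma$, let $w$ be the minimizer in line 6, and set $w_i=0$ for $i>k$. The eigenvalues of $\Gamma$ are $\gamma_i=w_i-\theta_i+s$. The optimality of $w$ gives
\[
\ip{\Gamma,Y_{t+1}}=\rho\min\{0,\gamma_1,\dots,\gamma_k\}.
\]
If $k<n$, then $k=K$ and some $i\le k$ has $w_i\le\rho/K$. So $\gamma_j\ge\gamma_i-\rho/K$ for all $j>k$. Since $\ip{\Gamma,Y}\ge\rho\min\{0,\gamma_1,\dots,\gamma_n\}$, we obtain in all cases
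\[
\ip{\Gamma,Y_{t+1}-Y}\le\rho^2/K\le r^2/K .
\]
The projection in line 5 gives $\ip{G_t/\gamma+U_{t+1}-U_t,\,U_{t+1}-U}\le0$. The sum of the two inequalities is
\[
g_t(z_{t+1}-z)/\gamma+\ip{z_{t+1}-z_t,\,z_{t+1}-z}\le r^2/K,
\]
where the inner product is that of the norm on pairs. Expressing this inner product through squared norms proves the claim.
\end{proof}

The following estimate is the core of the analysis. It has the accelerated rate of a convex problem, although $\phi$ need not be convex.

\begin{lemma}\label{lem:acc}
If $(R^*,Y^*)\in\hM$ and $d_C(R^*,Y^*)\le r^2$, then
\[
\phi(\bar z_K)\le\frac{P(C)+P(R^*,Y^*)}2+\frac{423\,\ell r^2}{K^2}.
\]
\end{lemma}

\begin{proof}
The point $z^*=(\Pi(R^*-C),Y^*)$ lies in $\cQ$, and $R(z^*)=R^*$ by Proposition \ref{prop:chart}. Set
\[
D_t=R^*-R(\hat z_t),\quad D_t'=R(\bar z_t)-R(\hat z_t),\quad
M_t=D_t^TD_t,\quad M_t'=(K+t)D_t'^TD_t' .
\]
By \eqref{lip} and \eqref{diam}, $\|D_t\|_F\le4r$ and $\|D_t'\|_F\le6r/(K+t+1)$. Thus $\tr M_t\le16r^2$ and $\tr M_t'\le\min\{9r^2,36r^2/K\}$. Both matrices are positive semidefinite, so
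\[
z_t^*:=z^*+(0,\,M_t+M_t')\in\cQ .
\]

We apply \eqref{model} three times at $\hat z_t$. Because $G_t\in T_C\cM$, only the tangent part of a change in $R$ contributes to the term with $G_t$. Using \eqref{lip}, Lemma \ref{lem:S} and $\bar z_{t+1}-\hat z_t=(z_{t+1}-z_t)/(K+t+1)$, we get
\begin{align*}
\phi(\bar z_{t+1})&\le\phi(\hat z_t)+g_t(\bar z_{t+1}-\hat z_t)+\frac{65\ell\,\|z_{t+1}-z_t\|^2}{2(K+t+1)^2},\\
\phi(z^*)&\ge\phi(\hat z_t)+g_t(z^*-\hat z_t)+\ip{S_t,M_t},\\
(K+t)\phi(\bar z_t)&\ge(K+t)\big(\phi(\hat z_t)+g_t(\bar z_t-\hat z_t)\big)+\ip{S_t,M_t'} .
\end{align*}
Multiply the first inequality by $K+t+1$ and subtract the other two. Lemma \ref{lem:prox} with $z=z_t^*$ then gives
\begin{equation}\label{onestep}
\begin{aligned}
(K+t+1)\phi(\bar z_{t+1})-(K+t)\phi(\bar z_t)-\phi(z^*)
&\le g_t(z_{t+1}-z_t^*)+\frac\gamma2\|z_{t+1}-z_t\|^2\\
&\le\frac\gamma2\big(\|z_t-z_t^*\|^2-\|z_{t+1}-z_t^*\|^2\big)+\frac{\gamma r^2}K .
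\end{aligned}
\end{equation}

It remains to show that $z_t^*$ moves slowly. Both $\hat z_t$ and $\hat z_{t+1}$ are within $3r/K$ of $\bar z_{t+1}$, so $\|D_{t+1}-D_t\|_F\le12r/K$. The matrix $M_{t+1}-M_t$ is the symmetric part of $(D_{t+1}-D_t)^T(D_{t+1}+D_t)$. By \eqref{normal2},
\[
\|z_{t+1}^*-z_t^*\|\le\sqrt2\cdot\frac{12r}K\cdot8r+2\sqrt2\cdot\frac{36r^2}K\le\frac{240r^2}K\le\frac{2.4r}K .
\]
Since $\cQ$ has diameter at most $3r$,
\[
\sum_{t=0}^{K-1}\big(\|z_t-z_t^*\|^2-\|z_{t+1}-z_t^*\|^2\big)
\le9r^2+6r\sum_{t=1}^{K-1}\|z_t^*-z_{t-1}^*\|\le24r^2 .
\]
Summing \eqref{onestep} yields $2K\phi(\bar z_K)-K\phi(0)-K\phi(z^*)\le13\gamma r^2$. Divide by $2K$.
\end{proof}

We next bound the cost of returning to $p$ rows. Each $Y_t$ has rank at most $K$. So the second components of $\hat z_t$ and $\bar z_t$ have rank at most $K^2\le p$, and the factor $E$ in line 9 exists.

\begin{lemma}\label{lem:fold}
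Each draw in line 9 is accepted with probability at least $1/2$. The point $C^+\in\cM$ is well defined, and $P(C^+)\le\phi(\bar z_K)+12960\,\ell r^2/K^2$.
\end{lemma}

\begin{proof}
Write $G,S,X$ for $G[z],S[z],X(z)$ at $z=\bar z_K$. A uniform signed permutation satisfies $\E\ip{M,O}^2=\|M\|_F^2/p$ for every $M\in\R^{p\times p}$. Hence $\E\|R^TOE\|_F^2\le\tau\|E\|_F^2/p$. For $A\in\{R,C\}$, the matrix $A^TA$ is dominated by an element of $\cD$. So, for any $E'\in\R^{p\times n}$,
\[
\E\|\cB(A^TOE')\|_2^2=\frac1p\sum_i\|AB_iE'^T\|_F^2\le\frac\chi p\|E'\|_F^2 .
\]
With Lemma \ref{lem:S} and $\|E\|_F^2\le30r^2$, this gives $\E\,\omega(O)\le90\chi r^2/p\le90r^2/K^2$. The first claim follows from Markov's inequality.

Let $O$ be the accepted matrix, $\omega=\omega(O)=\omega(-O)$ and $\tilde R=R+OE$. Then $\|\tilde R-C\|_F\le(3+\sqrt{30})r\le0.1$. So $\tilde R\in\cU$, and $C^+$ is well defined. Since $O^TO=I$,
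\[
\tilde R^T\tilde R=X+R^TOE+E^TO^TR .
\]
The difference $V=C^+-\tilde R$ is normal at $C$, say $V=C\cB^*(u)$. Part 1) of Proposition \ref{prop:chart} gives $\|u\|_2\le\|V\|_F\le2\sqrt\omega$. Consequently
\[
\|(C^+)^TC^+-X\|_F\le3\sqrt\tau\|V\|_F+2\sqrt{\tau\omega}\le8\sqrt{\tau\omega}.
\]
Apply \eqref{model} with $D=OE+V$ and $Y'=0$. The term $-Y$ cancels against $(OE)^TOE$, and $\ip{G,V}=0$. Therefore
\begin{align*}
P(C^+)-\phi(z)&\le\ip{G,OE}+2u^T\cB(C^TOES)+\ip{S,V^TV}+32L\tau\omega\\
&\le0+20\ell\omega+20\ell\omega+32\ell\omega .
\end{align*}
The bound $\omega\le180r^2/K^2$ finishes the proof.
\end{proof}

These lemmas show that an unsuccessful stage certifies a global inequality.

\begin{proposition}\label{prop:stage}
A stage and its success test use at most $K+2$ oracle calls, all at points of $\cD$ of rank at most $2p$. If the stage is unsuccessful, then $\|\grad P(C)\|_F\le25\ell r$ and
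\begin{equation}\label{cert}
P(C)\le P(R,Y)+\frac{c_1\ell}{K^2}\max\{r^2,d_C(R,Y)\}\qquad\text{for all }(R,Y)\in\hM .
\end{equation}
\end{proposition}

\begin{proof}
The calls are made at $\hat z_0=0,\hat z_1,\dots,\hat z_{K-1}$, at $\bar z_K$ and at $C^+$.

Suppose that the stage returns in line 1. By \eqref{lip}, $R$ changes by at most $2r$ and $X$ by at most $4\sqrt\tau r$. Then \eqref{model} and Lemma \ref{lem:S} give $P(C^+)-P(C)\le(-25+16+8)\ell r^2$, so the stage is successful. This proves the gradient bound.

In an unsuccessful stage, Lemmas \ref{lem:acc} and \ref{lem:fold} therefore apply. When $d_C(R,Y)\le r^2$, they give
\[
P(C)-\frac{\ell r^2}{K^2}<\frac{P(C)+P(R,Y)}2+\frac{13383\,\ell r^2}{K^2},
\]
which implies \eqref{cert}. Otherwise, let $s=r^2/d_C(R,Y)<1$. In the coordinates $(R,X)$, take the convex combination of $(C,0)$ and $(R,Y)$ with weight $s$ on the latter. It lies in $\hM$, has $d_C=r^2$, and has value at most $(1-s)P(C)+sP(R,Y)$. The first case gives $s(P(C)-P(R,Y))\le c_1\ell r^2/K^2$, which is \eqref{cert}.
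\end{proof}

\subsection{Complexity analysis of the subproblem}

We can now prove the main upper bound. It holds for every outcome of the random draws, which use no oracle calls.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. Let $p\ge\chi$, $0<\epsilon\le\ell$ and $R_0\in\cM$. Put $\Delta_0=\Psi(R_0)-\Phi_{\min}$ and $\lambda=\max\{\epsilon,\chi\ell/p\}$. Then Algorithm \ref{alg:main} returns $R\in\cM$ with
\[
\|\grad\Psi(R)\|_F\le\epsilon,\qquad \Psi(R)-\Phi_{\min}\le\min\{\Delta_0,\,c\tau\lambda\}.
\]
The number of oracle calls is at most
\begin{equation}\label{count}
c\sqrt{\frac\ell\lambda}\left(1+\frac{\lambda\min\{\Delta_0,\tau\lambda\}}{\epsilon^2}\right)
\le2c\,\tau\left(\sqrt{\frac\ell\epsilon}+\Big(\frac\chi p\Big)^{3/2}\frac{\ell^2}{\epsilon^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute. By the choice of $K_*$, we have $\lambda\le\ell/K_*^2<4\lambda$ and $K_*^2\le p/\chi$. Let $X^*$ minimize $\Phi$ on $\cD$, and put $\Delta=\min\{\Delta_0,\tau\lambda\}$.

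\emph{First loop.} With $X_0=R_0^TR_0$, convexity gives $\Delta_0\le\ip{S(X_0),X_0-X^*}\le2\ell\tau$. The pair $(0,X^*)$ lies in $\hM$ and has $d_C\le2\tau$. By \eqref{cert}, the round with length $K$ ends with
\begin{equation}\label{gap}
\Psi(C)-\Phi_{\min}\le\min\{\Delta_0,\ 2c_1\tau\ell/K^2\}.
\end{equation}
Hence that round starts with a gap of at most $\min\{\Delta_0,8c_1\tau\ell/K^2\}$. Each success reduces the gap by at least $10^{-4}\ell/K^2$, and $\ell/K^2\ge\lambda$. So the round has $O(1+\Delta/\lambda)$ stages. Summing over $K$, the first loop uses $O(K_*(1+\Delta/\lambda))$ calls. This is within the left side of \eqref{count}, because $\lambda\ge\epsilon$.

\emph{Correctness of the second loop.} If $\alpha_j<\ell/2$, then $K_j>1$, so $K_{j+1}$ is a positive integer. Also $r_j\le r_0\le1/100$. We show by induction on $i$ that all centers of round $i$ are admissible for $P_i$. This is clear for $i=0$. If it holds for the rounds $j<i$, then \eqref{cert} gives
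\begin{equation}\label{growth}
P_{j+1}(R)\ge P_{j+1}(C_j)+\frac{\alpha_j}2\big(\|R-C_j\|_F^2-r_j^2\big)\qquad\text{for all }R\in\cM,\ j<i .
\end{equation}
The procedure \textsc{Descend} never increases its objective, and $P_{j+1}(C_j)=P_j(C_j)$. So every center $C$ of round $i$ satisfies
\[
P_{j+1}(C)\le P_i(C)\le P_{i-1}(C_{i-1})\le\dots\le P_j(C_j)=P_{j+1}(C_j).
\]
By \eqref{growth}, $\|C-C_j\|_F\le r_j$ for all $j<i$. For the objective $P_i$ we thus have
\begin{equation}\label{small}
\|\alpha C-H\|_F\le\sum_{j<i}\alpha_jr_j\le\frac\epsilon{27},\qquad \alpha\le\frac43\alpha_{i-1}\le\ell .
\end{equation}
This completes the induction.

In the last round $i$ we have $\ell\le2\alpha_i$. Proposition \ref{prop:stage}, \eqref{G0} and \eqref{small} give
\[
\|\grad\Psi(C_i)\|_F\le25\ell r_i+\frac{2\epsilon}{27}\le50\alpha_ir_i+\frac{4\epsilon}{54}\le\epsilon .
\]
Moreover $\Psi(C_i)\le P_i(C_i)\le\Psi(C_0)$. So the output satisfies \eqref{gap} with $K=K_*$.

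\emph{Cost of the second loop.} A success in round $j$ reduces $P_j$ by at least
\[
\delta_j=\frac{\ell r_j^2}{K_j^2}=\frac{\alpha_jr_j^2}{2c_1}=16^{-j}\delta_0,\qquad \delta_0=\Omega(\epsilon^2/\lambda).
\]
By \eqref{gap}, round $0$ has $O(1+\lambda\Delta/\epsilon^2)$ stages, each with $O(K_*)$ calls. By \eqref{growth}, round $j+1$ can reduce $P_{j+1}$ by at most $\alpha_jr_j^2/2=16c_1\delta_{j+1}$. It therefore has $O(1)$ stages, and the rounds $j\ge1$ use $O(\sum_jK_j)=O(K_*)$ calls in total.

Since $K_*\le\sqrt{\ell/\lambda}$, the first bound in \eqref{count} follows. The second follows from $\lambda\ge\epsilon$ and $\lambda^{3/2}\le\epsilon^{3/2}+(\chi\ell/p)^{3/2}$.
\end{proof}

\begin{remark}
In the same units, the standard bound for gradient descent is $O(\ell\Delta_0\epsilon^{-2})$, which is $O(\tau\ell^2\epsilon^{-2})$ in the worst case. So the factor $\tau$ in \eqref{count} is already present in the standard bound. For $\epsilon\le\chi\ell/p$, the leading term of \eqref{count} is what the weakly convex theory would give with $\nu=\chi\ell/p$ and an initial gap of at most $\tau\nu$. Theorem \ref{thm:upper} assumes neither property.
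\end{remark}

\subsection{A matching lower bound}

Now let $\cD=\{X\succeq0\mid\tr X=1\}$, so that $\tau=\chi=1$. A \emph{local oracle} receives any $X\in\Sn$ with $\|X\|_F\le1$, of any rank. It returns information that depends only on the restriction of $\Phi$ to an arbitrarily small neighborhood of $X$. Values, gradients and generalized Hessians are all of this kind.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ with the following property. For every $p\ge1$ and $0<\epsilon\le1/1100$, there exist $n$ and $R_0\in\cM$ such that every randomized algorithm making fewer than
\[
c'\big(\epsilon^{-1/2}+p^{-3/2}\epsilon^{-2}\big)
\]
calls to a local oracle fails on some convex piecewise quadratic $\Phi$ with $L=8$ and $\ell=20$. Here failure means that, with probability at least $3/4$, the output $R\in\cM$ violates at least one of
\begin{equation}\label{task}
\|\grad\Psi(R)\|_F\le\epsilon,\qquad\Psi(R)\le\Psi(R_0).
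\end{equation}
\end{theorem}

A convex function with a $\sigma$-Lipschitz gradient is the Moreau envelope of a closed convex function. So these instances have the form \eqref{phi}, with $f=0$, $Z=0$ and no constraint $\cA(X)=b$. Algorithm \ref{alg:main} and the Newton method of \cite{wdlw} both satisfy the second condition in \eqref{task}.

We first construct a hard function of a vector variable. Let
\[
\psi(t)=\int_0^t\min\{1,\max\{s-1,0\}\}\,ds .
\]
This function is convex, and both $\psi$ and $\psi'$ are $1$-Lipschitz. It vanishes for $t\le1$, and $\psi'(t)=1$ exactly when $t\ge2$. For positive integers $K,T$, let $N=T(K+1)$ and label the coordinates of $x\in\R^N$ as
\[
x=(v_{1,1},\dots,v_{1,K},w_1,\ \dots,\ v_{T,1},\dots,v_{T,K},w_T).
\]
Let $\cI$ be the set of positions of $w_1,\dots,w_T$. With $w_0=10$, define
\begin{equation}\label{F}
\begin{aligned}
F(x)=\sum_{i=1}^T\Big[&\psi(w_{i-1}-v_{i,1})+\frac1K\sum_{j=1}^{K-1}\psi\big(K(v_{i,j}-v_{i,j+1})\big)\\
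&+\psi(v_{i,K}-2w_i)-2\psi(w_i)+2\psi(w_i-9)\Big].
\end{aligned}
\end{equation}
Then $F(0)\le9$ and $F\ge-18T$, and $F+\|w\|_2^2$ is convex. Wherever it exists, the second derivative of $F$ in a direction $(\dot v,\dot w)$ is at most $4K\|\dot v\|_2^2+12\|\dot w\|_2^2$.

\begin{lemma}\label{lem:chain}
Let $\mu_1,\mu_2\in[0,1/36]$, and put
\[
e_i=\frac{\partial F}{\partial w_i}+\mu_1w_i,\qquad e_{i,j}=\frac{\partial F}{\partial v_{i,j}}+\frac{\mu_2v_{i,j}}K .
\]
If $w_T<10$, then $\max\{|e_i|,\sum_j|e_{i,j}|\}\ge1/6$ for some $i$.
\end{lemma}

\begin{proof}
Choose $i$ with $w_{i-1}\ge10>w_i$, and write $v_j=v_{i,j}$. Set
\[
\pi_0=\psi'(w_{i-1}-v_1),\qquad\pi_j=\psi'(K(v_j-v_{j+1}))\ \ (0<j<K),\qquad\pi_K=\psi'(v_K-2w_i).
\]
Then
\[
e_{i,j}=\pi_j-\pi_{j-1}+\mu_2v_j/K,\qquad e_i\le1-2\pi_K-2\psi'(w_i)+\mu_1w_i .
\]
If $w_i\ge2$, then $e_i\le-1+10/36$ and we are done. Let $w_i<2$. We claim that
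\begin{equation}\label{tension}
\pi_K\ge\frac79-\sum_j|e_{i,j}| .
\end{equation}
If $v_K\ge6$, then $\pi_K=1$. If $v_K<6$, then $w_{i-1}-v_K>4$, so one of $\pi_0,\dots,\pi_{K-1}$ equals $1$. Let $j_0$ be the last such index. For $j>j_0$ we have $v_j\le v_K+2<8$. Summing the formula for $e_{i,j}$ over $j_0<j\le K$ gives $\pi_K\ge1-8\mu_2-\sum_j|e_{i,j}|$, which proves \eqref{tension}.

It follows that $e_i\le1-2\pi_K+1/18\le-\frac12+2\sum_j|e_{i,j}|$, and this implies the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We first treat the case $p\epsilon\le1/18000$. Set
\[
K=\lfloor\sqrt p\rfloor,\qquad r=50p\epsilon,\qquad T=\lfloor(360r)^{-2}\rfloor\ge1,\qquad\beta=1/300 .
\]
Then $27Tr^2\le\beta/16$ and $N\ge T\sqrt p=\Omega(p^{-3/2}\epsilon^{-2})$. In this case $p^{-3/2}\epsilon^{-2}\ge\epsilon^{-1/2}$. So it suffices to defeat algorithms that make at most $N-1$ calls.

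\emph{The instance.} Let $n=1+p+2d$ with $d$ large. Split $R=[R^{(1)},R^{(2)},R^{(3)},R^{(4)}]$ into blocks of $1,d,p,d$ columns. Let $X_{ab}$ be the corresponding blocks of $X$, and let $X_\circ$ be the principal submatrix on blocks $3$ and $4$. Take $Q_0,\dots,Q_N\in\R^{d\times p}$ whose columns are jointly orthonormal, and let $q_k$ be the first column of $Q_k$. Define the linear functions
\[
\xi_k(X)=\ip{Q_k,X_{43}},\qquad\eta_k(X)=q_k^TX_{21},\qquad
x_k(X)=\begin{cases}\xi_k/r,&k\in\cI,\\ \sqrt K\,\eta_k/r,&k\in\{1,\dots,N\}\setminus\cI,\end{cases}
\]
and set
\begin{equation}\label{hard}
\Phi(X)=\|X_\circ\|_F^2+\frac1p\Big(r^2F(x(X))-\tr X_\circ-\beta(\xi_0+\eta_0)\Big).
\end{equation}
Bessel's inequality gives $\sum_k\xi_k^2\le p\|X_{43}\|_F^2\le\frac p2\|X_\circ\|_F^2$ and $\sum_k\eta_k^2\le\|X_{21}\|_2^2$. By the properties of $F$ listed above, $\Phi$ is convex and $L=8$ is valid. Also $\|\nabla\Phi(0)\|_2\le2$, so $\|\nabla\Phi\|_2\le10$ on $\cD$. Since $S(X)=\nabla\Phi(X)-\ip{\nabla\Phi(X),X}I$, we may take $\ell=20$.

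For a fixed unit vector $a_0\in\R^p$, the initial point is
\[
R_0=\tfrac12\big[a_0,\ a_0q_0^T,\ I/\sqrt p,\ Q_0^T/\sqrt p\big].
\]
It has $x=0$, $\xi_0=\eta_0=1/4$ and $p\Psi(R_0)=r^2F(0)-1/4-\beta/2$.

\emph{The sublevel set.} Let $R\in\cM$ satisfy $\Psi(R)\le\Psi(R_0)$. Put $X=R^TR$ and $s=\tr X_\circ$. Since $X_\circ$ has rank at most $p$, we have $\|X_\circ\|_F^2\ge s^2/p$. Hence
\[
\Big(s-\frac12\Big)^2+\beta\Big(\frac s2-\xi_0\Big)+\beta\Big(\frac{1-s}2-\eta_0\Big)\le27Tr^2\le\frac\beta{16}.
\]
All three terms on the left are nonnegative, because $\xi_0=\ip{R^{(4)}Q_0,R^{(3)}}$ and $\eta_0=\ip{R^{(2)}q_0,R^{(1)}}$. Thus $|s-1/2|\le1/8$ and $\xi_0,\eta_0\ge1/8$. In particular, $\mu_1=\beta/\xi_0$ and $\mu_2=\beta/\eta_0$ lie in $[0,1/36]$.

\emph{The gradient.} For a unit vector $(a_k)_{k\in\cI}$, let $Q=\sum_ka_kQ_k$ and $\Omega=Q_0Q^T-QQ_0^T$. Replacing $R^{(4)}$ by $R^{(4)}\exp(t\Omega)$ defines a curve in $\cM$ of speed at most one. It preserves $\|X_\circ\|_F$, $\tr X_\circ$ and all $\eta_k$. At $t=0$ we have $\dot\xi_k=a_k\xi_0$ for $k\in\cI$ and $\dot\xi_0=-\sum_ka_k\xi_k$. The derivative of $\Psi$ along this curve is therefore
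\[
\frac{r\xi_0}p\sum_{k\in\cI}a_k\big(\partial_kF+\mu_1x_k\big).
\]
The same construction on $R^{(2)}$, with the vectors $q_k$ and a unit vector $(a_k)_{k\notin\cI}$, gives the derivative
\[
\frac{r\sqrt K\,\eta_0}p\sum_{k\notin\cI}a_k\big(\partial_kF+\mu_2x_k/K\big).
\]
By choosing the unit vectors suitably, we obtain for every $i$
\begin{equation}\label{gradlow}
\|\grad\Psi(R)\|_F\ge\frac r{8p}\max\Big\{|e_i|,\ \sum_j|e_{i,j}|\Big\}.
\end{equation}
If $|x_N|<1$, Lemma \ref{lem:chain} gives $\|\grad\Psi(R)\|_F\ge r/(48p)>\epsilon$. So \eqref{task} requires $|x_N(R^TR)|\ge1$.

\emph{Hiding the last coordinate.} Fix $Q_0$ and draw $Q_1,\dots,Q_N$ uniformly subject to orthonormality. For $t\ge1$, let $\Phi^{(t)}$ be \eqref{hard} with $x_k$ replaced by $0$ for all $k>t$. It depends only on $Q_0,\dots,Q_t$. Suppose that
\begin{equation}\label{hidden}
|x_k(X)|<\frac1{3K}\qquad\text{for all }k\ge t .
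\end{equation}
A term of \eqref{F} that contains some $x_k$ with $k>t$ contains only coordinates of index at least $t$. Its argument at $X$ is less than $1$, both before and after the replacement. So these terms vanish near $X$, and $\Phi=\Phi^{(t)}$ near $X$.

We may assume that the algorithm makes exactly $N-1$ calls. Consider the auxiliary run in which the $t$-th query $X_t$ is answered from $\Phi^{(t)}$. Let $X_N=R^TR$, where $R$ is its output. Then $X_t$ depends only on the random seed and on $Q_0,\dots,Q_{t-1}$. Given these, each column of $Q_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d-Np$. Since $\|X_t\|_F\le1$,
\[
\E|x_k(X_t)|\le\frac1r\sqrt{\frac{\max\{p,K\}}{d-Np}} .
\]
For $d$ large enough in terms of $p$ and $\epsilon$, Markov's inequality and a union bound show that, with probability at least $3/4$, \eqref{hidden} holds at $X_t$ for all $t\le N$. On this event the true run coincides with the auxiliary run, by induction on $t$, and its output violates \eqref{task}. By averaging, some fixed choice of $Q_1,\dots,Q_N$ gives a failure probability of at least $3/4$.

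\emph{The case $p\epsilon>1/18000$.} Now $p^{-3/2}\epsilon^{-2}=O(\epsilon^{-1/2})$, so a bound $\Omega(\epsilon^{-1/2})$ suffices. Take $N=K=\lfloor(1100\epsilon)^{-1/2}\rfloor$ and $r=1/100$. Put $x_k=v_k=\sqrt K\eta_k/r$ for $k\le K$, and
\[
\Phi(X)=\frac1{K^2}\Big(r^2\psi(10-v_1)+\frac{r^2}K\sum_{j=1}^{K-1}\psi\big(K(v_j-v_{j+1})\big)-\beta\eta_0\Big),\qquad
R_0=\frac{[a_0,\ a_0q_0^T,\ 0,\ 0]}{\sqrt2}.
\]
This function is convex, and $L=8$ and $\ell=20$ are again valid. The inequality $\Psi(R)\le\Psi(R_0)$ gives $\beta(1/2-\eta_0)\le9r^2$, so $\eta_0\ge1/8$. If $v_K<6$, the proof of \eqref{tension} applies with $\pi_K=0$ and gives $\sum_j|e_{1,j}|\ge7/9$. Rotating $R^{(2)}$ as before, we get
\[
\|\grad\Psi(R)\|_F\ge\frac r{8K^2}\cdot\frac79>\epsilon .
\]
So \eqref{task} again requires $|x_N|\ge1$, and the hiding argument applies unchanged.
\end{proof}

\begin{remark}
The bound \eqref{rate} cannot be obtained by a sharper analysis of the Newton method of \cite{wdlw}. On the sphere, gradients, Hessian--vector products and normalization keep the zero rows of $R$ equal to zero. Started from the point $R_0$ of Theorem \ref{thm:lower} for $p=1$, padded with zero rows, that method runs as if $p=1$. It then needs $\Omega(\epsilon^{-2})$ iterations for every $p$. The gap $O(1/p)$ in Theorem \ref{thm:upper} is also sharp: for $\Phi(X)=\|X\|_F^2$, every point of the sphere has a gap of at least $1/p-1/n$.
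\end{remark}

\subsection{A consequence for the ALM}

Theorem \ref{thm:upper} controls both the gradient and the gap. It therefore gives a guarantee for \eqref{sdp} without the hypothesis that a nonconvex problem is solved globally. Suppose that \eqref{sdp} has a solution $X^*$ with finite value ${\rm opt}$, and multipliers $y^*,Z^*$ such that
\begin{equation}\label{mult}
f(X)+h(W)-\ip{y^*,\cA(X)-b}-\ip{Z^*,X-W}\ge{\rm opt}\qquad\text{for all }X\in\cD,\ W\in\Sn .
\end{equation}

\begin{corollary}
Let $p\ge\chi$ and $0<\epsilon\le p^{-1/2}$. Take one ALM step from zero multipliers with $\sigma=\sqrt p$, using Algorithm \ref{alg:main} to compute $R$. Set $X=R^TR$, $W=\prox_{h/\sigma}(X)$, $y=-\sigma(\cA(X)-b)$ and $Z=-\sigma(X-W)$. The step uses $O(p^{-1/2}\epsilon^{-2})$ oracle calls, and
\begin{gather*}
-Z\in\partial h(W),\qquad{\rm dist}\big(0,\ 2R(\nabla f(X)-\cA^*y-Z)+N_R\cM\big)\le\epsilon,\\
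\|\cA(X)-b\|_2+\|X-W\|_F+|f(X)+h(W)-{\rm opt}|=O(p^{-1/2}).
\end{gather*}
The constants depend only on $\tau$, $\chi$, $L_f$, $\|\cA\|_{\rm op}$, $\|\nabla f(X^*)\|_2$ and the norms of $y^*,Z^*$.
\end{corollary}

\begin{proof}
By \eqref{mult}, $-Z^*\in\partial h(X^*)$. So the Moreau envelope in \eqref{phi} has a gradient of norm at most $\|Z^*\|_F$ at $X^*$. On $\cD$ this gives $\|\nabla\Phi\|_2\le\|\nabla f(X^*)\|_2+\|Z^*\|_F+2L\tau$. By \eqref{normal} and \eqref{normal2}, $\|S(\cdot)\|_2\le(1+\sqrt{2\tau})\|\nabla\Phi\|_2$. We may thus take $\sigma\le\ell=O(\sigma)$. Theorem \ref{thm:upper} then gives the number of calls and a gap $\delta=O(p^{-1/2})$.

The first two conclusions follow from the definition of $W$ and from $\nabla\Phi(X)=\nabla f(X)-\cA^*y-Z$. Let $v$ and $a$ be the Euclidean norms of $(\cA(X)-b,X-W)$ and $(y^*,Z^*)$. Since $\Phi_{\min}\le{\rm opt}$, \eqref{mult} yields
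\[
-av\le f(X)+h(W)-{\rm opt}\le\delta-\sigma v^2/2 .
\]
Hence $v\le2a/\sigma+\sqrt{2\delta/\sigma}=O(p^{-1/2})$, and the last conclusion follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

The factorized ALM subproblem becomes easier as the number of rows grows. Finding an $\epsilon$-stationary point that is no worse than the initial point takes $\Theta(\epsilon^{-1/2}+p^{-3/2}\epsilon^{-2})$ oracle calls on high-dimensional spheres. The upper bound extends to every manifold satisfying Assumption \ref{asm} once $p\ge\chi$, and it comes with a bound on the global optimality gap.

The lower bound does not cover methods that may return a point worse than the initial one, nor subproblems known in advance to have a minimizer of rank at most $p$. We do not know whether the dependence on $\tau$ and $\chi$ is optimal on other manifolds. Our results concern oracle calls in exact arithmetic, and the method has not been tested numerically.

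\end{document}
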